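# Square-Root Dynamic Regret for Generalized Linear Bandits with Changing Action Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized Linear Bandits (GLB) model contextual decisions with binary or bounded rewards. When the action set varies at every round and the parameter changes $\Gamma_T$ times, existing guarantees have two weaknesses. They grow as $T^{2/3}$ unless the reward gaps are bounded below, and they require $\Gamma_T$ for tuning. We remove both. For arbitrary action sets fixed in advance, a single algorithm has dynamic regret $\tilde O(c_\mu^{-1/2}d\sqrt{(\Gamma_T+1)T})$, where $c_\mu$ is the smallest slope of the mean function. The same algorithm adapts to gradual drift. We also prove that the factor $c_\mu^{-1/2}$ cannot be removed from the leading term, even with a single change, in contrast with the stationary case. Finally, we show that adaptation to $\Gamma_T$ at this rate is impossible when the action sets react to the learner.

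## 1 INTRODUCTION

Linear bandits are a standard model of exploration with side information (Abbasi-Yadkori et al., 2011). GLB extend them to non-linear reward models such as clicks (Filippi et al., 2010). In applications, the available actions depend on the current user, and preferences change over time. Russac et al. (2021) studied this situation for self-concordant GLB. Their forgetting policies have regret $\tilde O(c_\mu^{-1/3}d^{2/3}\Gamma_T^{1/3}T^{2/3})$. This guarantee has two drawbacks: **(1)** the rate $\sqrt{\Gamma_TT}$ is reached only under a minimum gap assumption, and **(2)** the forgetting rate is tuned with $\Gamma_T$.

Later work on forgetting improved the dependence on $c_\mu$ (Wang et al., 2023) and the computational cost (Lee and Oh, 2026), but kept both drawbacks.

The MASTER reduction of Wei and Luo (2021) overcomes **(1)** and **(2)** for a *fixed* action set. Its tests rely on the optimal value being stable while the parameter is stable. This fails as soon as the action set varies.

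This paper addresses **(1)** and **(2)** for arbitrary sequences of action sets. Our algorithm never estimates the optimal value. It compares a long-running learner with fresh learners on randomly chosen time blocks, and restarts after losing a logarithmic number of these comparisons. Lower bounds show that the resulting exponents of $T$, $\Gamma_T$ and $c_\mu$ are optimal.

## 2 BACKGROUND

### 2.1 Setting and Assumptions

Let $\nu$ be a known finite measure that is not a point mass. Define
$$b(z)=\log\int e^{zr}d\nu(r),\qquad dP_z(r)=e^{zr-b(z)}d\nu(r),\qquad \mu=\dot b .$$
At each round $t\le T$, the learner sees a non-empty compact set $\mathcal A_t\subset\mathbb R^d$. It plays $a_t\in\mathcal A_t$ and receives a reward $r_t$ with conditional law $P_{a_t^\top\theta_t^\star}$. The horizon $T$ is known, and the unknown sequence $(\theta_t^\star)$ is fixed in advance. With $f_t(a)=\mu(a^\top\theta_t^\star)$, the gaps and the dynamic regret are
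$$\Delta_t(a)=\max_{a'\in\mathcal A_t}f_t(a')-f_t(a),\qquad R_T=\sum_{t=1}^T\Delta_t(a_t).$$
Non-stationarity is measured by
$$\Gamma_T=\sum_{t<T}\mathbf 1\{\theta^\star_{t+1}\ne\theta^\star_t\}\qquad\text{or}\qquad P_T=\sum_{t<T}\|\theta^\star_{t+1}-\theta^\star_t\|_2 .$$

**Assumption 1 (Bounded actions and parameters).** All actions satisfy $\|a\|_2\le1$. All $\theta_t^\star$ lie in $\Theta=\{\theta:\|\theta\|_2\le S\}$, where $S>0$ is known.

**Assumption 2 (Bounded rewards).** The measure $\nu$ is supported in $[0,1]$.

Rewards in $[0,m]$ reduce to this case by rescaling. Since $\dot\mu$ and $\ddot\mu$ are the second and third central moments of $P_z$, Assumption 2 gives $\dot\mu\le1/4$ and the self-concordance property $|\ddot\mu|\le\dot\mu$. We write $c_\mu=\min_{|z|\le S}\dot\mu(z)>0$.

**Assumption 3 (Oblivious action sets).** The sequence $(\mathcal A_t)$ is arbitrary and unknown, but is fixed before the interaction.

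By conditioning, this covers any random context process that does not depend on the learner or on the reward noise. Russac et al. (2021) do not need Assumption 3. Proposition 1 and Theorem 3 describe what happens without it.

### 2.2 Stationary GLB

The first bound for GLB was $\tilde O(c_\mu^{-1}d\sqrt T)$ (Filippi et al., 2010), and $c_\mu^{-1}$ can be exponential in $S$. Self-concordance improves this to $\tilde O(d\sqrt T+c_\mu^{-1}d^2)$ (Faury et al., 2020; Abeille et al., 2021; Lee et al., 2024). In a stationary environment, $c_\mu$ thus affects only a lower-order term.

### 2.3 Non-Stationary Environments

Table 1 lists the bounds known for abrupt changes. For drifting GLB with varying action sets, Wang et al. (2023) and Lee and Oh (2026) obtain $\tilde O(c_\mu^{-1/2}d^{3/4}P_T^{1/4}T^{3/4})$. For linear rewards and known $P_T$, Hu et al. (2026) obtain $\tilde O(d\sqrt T+d^{5/6}P_T^{1/3}T^{2/3})$.

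Our algorithm builds on two lines of work. Random exploration phases at several time scales come from Auer et al. (2019), Chen et al. (2019), Wei and Luo (2021) and Suk and Kpotufe (2022). The closest design is that of Zhang (2026), for switching regret in adversarial multi-armed bandits. It randomly separates the rounds that update a main learner from those that challenge it on dyadic intervals, and it restarts on accumulated evidence. That analysis is specific to exponential weights on a fixed finite set of arms.

### 2.4 Contributions

We give a reduction that turns any stationary algorithm with regret $C\sqrt n$ into one with dynamic regret $\tilde O(C\sqrt{(\Gamma_T+1)T})$ (Theorem 4). It needs neither optimism, nor a fixed action set, nor knowledge of $\Gamma_T$. Applied to GLB, it gives our main result (Theorem 1). We then show that the factor $c_\mu^{-1/2}$ is necessary (Theorem 2), and that Assumption 3 cannot be dropped (Theorem 3).

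| Reference | Action sets | Tuned with $\Gamma_T$ | Regret |
|---|---|---|---|
| Russac et al. (2021); Lee and Oh (2026) | varying | yes | $c_\mu^{-1/3}d^{2/3}\Gamma_T^{1/3}T^{2/3}$ |
| Russac et al. (2021), gaps $\ge\Delta$ | varying | yes | $\Delta^{-1}c_\mu^{-1/2}d\sqrt{\Gamma_TT}$ |
| Wang et al. (2023) | fixed, extends to varying | yes | $d^{2/3}\Gamma_T^{1/3}T^{2/3}$ |
| Wei and Luo (2021) | fixed | no | $c_\mu^{-1}d\sqrt{\Gamma_TT}$ |
| **Theorem 1** | **varying, oblivious** | **no** | $c_\mu^{-1/2}d\sqrt{\Gamma_TT}$ |
| **Theorem 2** (lower bound, large $T$) | fixed | allowed | $c_\mu^{-1/2}\sqrt{d\,\Gamma_TT}$ |

*Table 1: Leading terms for $\Gamma_T\ge1$, omitting logarithms and the dependence on $S$.*

## 3 ALGORITHM AND RESULTS

### 3.1 Algorithm

Fix $\delta\in(0,1)$ and set
$$J=\lfloor\log_2T\rfloor,\qquad K=J+2,\qquad \ell=\lceil\log(8KT^2/\delta)\rceil,\qquad \Lambda=d\log(3+2ST)+\ell+1 .$$

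A *base learner* maps its stored observations, the current action set and possibly a private random seed to a recommended action. Its state changes only when it is *fed* an observation.

For GLB we use a standard optimistic learner. Given stored pairs $(x_i,y_i)_{i\le n}$, it computes
$$\hat\theta_n\in\arg\min_{\theta\in\Theta}\sum_{i\le n}\big(b(x_i^\top\theta)-y_ix_i^\top\theta\big),\qquad V_n=S^{-2}I_d+\sum_{i\le n}x_ix_i^\top ,$$
and recommends
$$\arg\max_{a\in\mathcal A_t}\ a^\top\hat\theta_n+\beta\|a\|_{V_n^{-1}},\qquad \beta=6\sqrt{\Lambda/c_\mu}.\tag{1}$$
The estimator solves a convex program, so no non-convex projection is needed.

The algorithm AUDIT runs in epochs. An epoch that starts at round $\tau$ has one *incumbent* learner and the dyadic *blocks*
$$B^\tau_{j,k}=\{t:\ k2^j\le t-\tau+1<(k+1)2^j\},\qquad 0\le j\le J,\quad k\ge1 .$$
We call $j$ the scale of the block and $k$ its index.

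> **Algorithm 1: AUDIT**
>
> **Input:** $T$, $\delta$, a base learner, a threshold $\rho$.
>
> **Start of an epoch at round $\tau$:** create a fresh incumbent and set $N_0=\dots=N_J=0$.
>
> **For** $t=\tau,\tau+1,\dots$
> 1. For each block $B^\tau_{j,k}$ that starts at $t$, open an *audit* of scale $j$ with probability $k^{-1/2}$, independently. The audit has a fresh learner, the *challenger*, and a score $D_j=0$.
> 2. Draw a label $Z_t$ uniformly from the $K$ values $\{\mathrm{inc},0,\dots,J\}$.
> 3. If $Z_t=j$ and an audit of scale $j$ is open, play its challenger's recommendation, feed that challenger, and add $r_t$ to $D_j$.
> 4. Otherwise, play the incumbent's recommendation. If $Z_t=\mathrm{inc}$, feed the incumbent and subtract $r_t$ from the score of every open audit. If $Z_t\neq\mathrm{inc}$, discard $r_t$.
> 5. For each open audit, of scale $j$: if $D_j\ge2\rho2^{j/2}$, close it and increase $N_j$ by one (an *alarm*). Otherwise, close it if $D_j<-2\rho2^{j/2}$ or if its block ends.
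> 6. If some $N_j$ equals $4\ell$, discard all learners and audits and start a new epoch at round $t+1$.

At most $K$ learners are stored, and at most one is updated per round.

### 3.2 Regret Upper Bounds

Call an interval $I$ of rounds *calm* if some $\bar\theta\in\Theta$ satisfies
$$\sum_{t\in I}\|\theta_t^\star-\bar\theta\|_2^2\le d.\tag{2}$$
Intervals without a change are calm, and so are subintervals of calm intervals.

**Theorem 1.** *Under Assumptions 1–3, run AUDIT with the learner (1) and $\rho=8\Lambda/\sqrt{c_\mu}$. With probability at least $1-\delta$, for every partition $\mathcal P$ of $\{1,\dots,T\}$ into calm intervals,*
$$R_T\le\frac{960\,K^2\ell\,\Lambda}{\sqrt{c_\mu}}\sum_{I\in\mathcal P}\sqrt{|I|}.$$
*In particular,*
$$R_T=\tilde O\Big(c_\mu^{-1/2}\min\Big\{d\sqrt{(\Gamma_T+1)T},\ \ d\sqrt T+d^{5/6}P_T^{1/3}T^{2/3}\Big\}\Big),$$
*where $\tilde O$ hides only logarithms of $S$, $T$ and $1/\delta$.*

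To compare with Russac et al. (2021), let $\Gamma_T\geq1$ and $x=d^2\Gamma_T/(c_\mu T)$. Their worst-case bound is $Tx^{1/3}$ and ours is $Tx^{1/2}$. Up to logarithms, ours is smaller whenever theirs is below $T$. It also equals their gap-dependent bound with the factor $\Delta^{-1}$ removed.

If a bound on $\Gamma_T$ is known, the same rate is attainable without Assumption 3. The next statement combines known tools, and its policy is not computationally efficient.

**Proposition 1.** *Let Assumptions 1 and 2 hold, and let $\mathcal A_t$ depend arbitrarily on the past. For every integer $\Gamma\ge0$, there is a policy such that, whenever $\Gamma_T\le\Gamma$,*
$$\mathbb E R_T\le\sqrt{(2c_\mu^{-1}+S^2)\,d\,\Lambda\,(\Gamma+1)\,T}.$$

### 3.3 Regret Lower Bounds

**Theorem 2.** *Let $\kappa\ge e^{12}$, $d\ge1+30\log^3\kappa$ and $1\le\Gamma\le T$. Consider either of the following models:*

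*(a) $\nu=\delta_0+\delta_{\kappa^{-1/2}}+\kappa^{-1}\delta_1$ with $S=2\log\kappa$, for which $1/(11\kappa)\le c_\mu\le2/\kappa$;*

*(b) the logistic model with $S=3\log\kappa$, for which $\kappa^{-3}/4\le c_\mu\le\kappa^{-3}$.*

*There is a fixed finite action set such that every policy, on some parameter sequence with $\Gamma_T\le\Gamma$, satisfies*
$$\mathbb ER_T\ge c\,\min\Big\{T,\ \frac{\sqrt{\kappa d\,\Gamma T}}{\log\kappa}+\frac{\kappa d^2\Gamma}{\log^4\kappa}\Big\},$$
*where $c>0$ is a universal constant.*

**Theorem 3.** *Consider the logistic model with $d=1$ and $S=\log3$, and let $M\ge1$. Suppose a policy satisfies $\mathbb ER_T\le M\sqrt{\Gamma_T+1}$ for every parameter sequence and every rule that chooses $\mathcal A_t\subset\{0,1\}$ from the past actions. Then $M\ge T^{4/7}/33$.*

## 4 KEY ARGUMENTS

### 4.1 A Reduction to the Stationary Case

The analysis of AUDIT does not use the GLB structure. Consider any sequence of action sets and reward laws on $[0,1]$, fixed in advance, with means $f_t$ and gaps $\Delta_t$. Let "calm" refer to any family of intervals that is closed under taking subintervals.

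**Definition 1.** A base learner is *$C$-reliable* if the following holds for every $s$ and every fixed set of rounds $F\subset[s,T]$. If a fresh copy plays and is fed on exactly the rounds of $F$, with actions $x_u$, then with probability at least $1-e^{-\ell}$,
$$\sum_{u\in F,\,u\le t}\Delta_u(x_u)\le C\sqrt{t-s+1}\qquad\text{for all $t$ such that $[s,t]$ is calm.}$$

**Theorem 4.** *Run AUDIT with a $C$-reliable learner and $\rho\ge C+2\sqrt\ell$. With probability at least $1-\delta$, every partition $\mathcal P$ of $\{1,\dots,T\}$ into calm intervals satisfies*
$$R_T\le120\,K^2\ell\rho\sum_{I\in\mathcal P}\sqrt{|I|}.$$

The proof, in Appendix A, rests on three observations.

**Audits do not affect what they measure.** Each learner is fed only on its own label. Whether a block *would* raise an alarm is therefore independent of which blocks are audited. The number of alarms at a given scale then estimates $\sum k^{-1/2}$, where the sum is over the indices of these alarming blocks.

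**Calm epochs have few alarms.** An alarming block of scale $j$ certifies that the incumbent lost an amount of order $\rho2^{j/2}$ there. If its cumulative regret grows as $\rho\sqrt n$, the $i$-th alarming block has index of order at least $i^2$. The sum above is then at most harmonic.

**Few alarms imply small regret.** In an epoch of length $n$, the alarming blocks satisfy $\sum\sqrt{|B|}=\tilde O(\sqrt n)$. Splitting them recursively covers the epoch by blocks on which the incumbent does about as well as a fresh learner.

### 4.2 Upper Bounding the Regret for GLB

**Proposition 2.** *With calm intervals defined by (2), the learner (1) is $C$-reliable with $C=7\Lambda/\sqrt{c_\mu}$.*

A total squared drift of $d$ changes the log-likelihood by no more than the order of its statistical fluctuations. The usual confidence radius therefore remains valid, up to a constant. Theorem 1 follows from Theorem 4 and Proposition 2 by choosing the partition. Details are in Appendix B.

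### 4.3 Why the Curvature Returns

In a stationary problem, actions in the flat part of $\mu$ are ruled out once, at an additive cost. If the parameter may change, they must be monitored throughout. In Theorem 2, one check takes about $\kappa d$ plays, each with constant regret. Checking every $h$ rounds costs $\kappa dT/h$, while an unnoticed change costs $h$. The sum is at least of order $\sqrt{\kappa dT}$. Appendix C gives the proof.

## 5 DISCUSSION

**Tightness of the Bound.** By Theorem 2(a), the exponents of $T$, $\Gamma_T$ and $c_\mu$ in Theorem 1 are optimal over bounded GLB. The two bounds match up to logarithms when $d$ is polylogarithmic in $\kappa$. They also match, for all $d$ covered by Theorem 2, when $T$ is of order $\kappa d^2\Gamma$. Hence $d/\sqrt{c_\mu}$ is, up to logarithms, the best coefficient of $\sqrt{\Gamma_TT}$ that is valid for all horizons. For large $d$ and much longer horizons, a factor of at most $\sqrt d$ remains open. So does the exact exponent of $c_\mu^{-1}$ for the logistic link, which we place between $1/6$ and $1/2$.

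**Self-Concordance.** Take $\Gamma=1$, $d$ of order $\log^3\kappa$, and $T$ a large fixed power of $\kappa$ in Theorem 2(b). This excludes any bound of the stationary form $\mathrm{poly}(d,S,\log T)\,(\sqrt T+\mathrm{poly}(c_\mu^{-1}))$ for logistic bandits with one change. Theorem 2 also shows that the curvature-free rate of Wang et al. (2023) can hold only when $T$ is large in terms of $c_\mu$. Our rate is below theirs, up to logarithms, once $T\ge d^2c_\mu^{-3}\Gamma_T$.

**Knowledge of $\Gamma_T$.** The rate $\sqrt{\Gamma_TT}$ is attainable if the action sets are oblivious (Theorem 1) or if $\Gamma_T$ is known (Proposition 1). It is not attainable when both conditions fail (Theorem 3).

**Other Models.** Theorem 4 applies to any learner with an anytime high-probability square-root bound. With OFUL (Abbasi-Yadkori et al., 2011), it gives $\tilde O(d\sqrt{(\Gamma_T+1)T})$ for linear bandits with bounded rewards, oblivious varying action sets and unknown $\Gamma_T$.

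**Limitations.** AUDIT is randomized and uses restarts, so our results do not determine the best rate of pure forgetting policies. We have not optimized the constants or the logarithmic factors, and we make no claim about empirical performance.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- M. Abeille, L. Faury, C. Calauzènes (2021). Instance-wise minimax-optimal algorithms for logistic bandits. *AISTATS*.
- P. Auer, P. Gajane, R. Ortner (2019). Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*.
- Y. Chen, C.-W. Lee, H. Luo, C.-Y. Wei (2019). A new algorithm for non-stationary contextual bandits: efficient, optimal, and parameter-free. *COLT*.
- S. Dong, T. Ma, B. Van Roy (2019). On the performance of Thompson sampling on logistic bandits. *COLT*.
- L. Faury, M. Abeille, C. Calauzènes, O. Fercoq (2020). Improved optimistic algorithms for logistic bandits. *ICML*.
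- S. Filippi, O. Cappé, A. Garivier, C. Szepesvári (2010). Parametric bandits: the generalized linear case. *NeurIPS*.
- D. Foster, C. Gentile, M. Mohri, J. Zimmert (2020). Adapting to misspecification in contextual bandits. *NeurIPS*.
- A. Garivier, E. Moulines (2011). On upper-confidence bound policies for switching bandit problems. *ALT*.
- Z. Hu, Y. Yao, J. Zhang, Z. Zhou (2026). Dynamic regret for non-stationary linear bandits via misspecification reductions. arXiv:2607.02891.
- Joongkyu Lee, M. Oh (2026). Nonstationary generalized linear bandits with discounted online mirror descent. arXiv:2605.25590.
- Junghyun Lee, S.-Y. Yun, K.-S. Jun (2024). A unified confidence sequence for generalized linear models, with applications to bandits. *NeurIPS*.
- T. Marinov, J. Zimmert (2021). The Pareto frontier of model selection for general contextual bandits. *NeurIPS*.
- J. Qian, C.-Y. Wei (2026). Achieving optimal static and dynamic regret simultaneously in bandits with deterministic losses. arXiv:2602.07418.
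- N. Rajaraman, Y. Han, J. Jiao, K. Ramchandran (2024). Statistical complexity and optimal algorithms for nonlinear ridge bandits. *Annals of Statistics*.
- Y. Russac, L. Faury, O. Cappé, A. Garivier (2021). Self-concordant analysis of generalized linear bandits with forgetting. *AISTATS*. arXiv:2011.00819.
- J. Suk, S. Kpotufe (2022). Tracking most significant arm switches in bandits. *COLT*.
- J. Wang, P. Zhao, Z.-H. Zhou (2023). Revisiting weighted strategy for non-stationary parametric bandits. *AISTATS*. Extended version: arXiv:2601.01069.
- C.-Y. Wei, H. Luo (2021). Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach. *COLT*.
- M. Zhang (2026). Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547.
- T. Zhang (2006). From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Annals of Statistics*.

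---

# Supplementary Material

Appendix A proves Theorem 4. Appendix B proves Proposition 2 and Theorem 1. Appendix C proves Theorem 2. Appendix D treats adaptive action sets. Appendix E collects the standard facts used throughout.

## A ANALYSIS OF THE REDUCTION

### A.1 Notation

We draw all the randomness in advance. The following variables are independent:

- the labels $Z_t$;
- uniform variables $U_t$ on $[0,1]$;
- one private seed for each pair $(s,z)$ of a round and a label;
- coins $\xi^\tau_{j,k}\sim\mathrm{Bernoulli}(k^{-1/2})$, for all $\tau,j,k$.

Let $Y_t(a)$ be the $U_t$-quantile of the reward law of action $a$ at round $t$, and let $r_t=Y_t(a_t)$. An epoch that starts at $\tau$ and reaches $B^\tau_{j,k}$ audits it when $\xi^\tau_{j,k}=1$.

For each pair $X=(s,z)$, define a *virtual learner*. It starts fresh at round $s$ and recommends $x^X_t$ at every round $t\in[s,T]$. It is fed $(x_t^X,Y_t(x_t^X))$ exactly when $Z_t=z$.

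By induction on $t$, the incumbent of an epoch starting at $\tau$ coincides with $(\tau,\mathrm{inc})$ during that epoch. Likewise, a challenger of scale $j$ created at round $s$ coincides with $(s,j)$ while its audit is open. Each pair is used at most once, so this construction gives the algorithm its correct law. **The virtual learners do not depend on the coins.**

For an interval $I\subset[s,T]$, put
$$G_X(I)=\frac1K\sum_{t\in I}\Delta_t(x^X_t)\ \ge0 .$$

Consider a block $B=B^\tau_{j,k}$ with first round $s\le T$. We write $|B|=2^j$ even if $B$ extends beyond $T$. Let $X=(\tau,\mathrm{inc})$ and $W=(s,j)$. For each prefix $I$ of $B\cap[1,T]$, define
$$D_B(I)=\sum_{t\in I}\Big(\mathbf 1\{Z_t=j\}Y_t(x_t^W)-\mathbf 1\{Z_t=\mathrm{inc}\}Y_t(x_t^X)\Big).$$
This equals the score of an audit of $B$ for as long as that audit is open.

Call $B$ *alarming* if, as the prefix grows, $D_B$ leaves $[-2\rho\sqrt{|B|},\,2\rho\sqrt{|B|})$ and its first exit is upward. The set of alarming blocks is independent of the coins. Since $\rho\ge2$, a block of length one is never alarming.

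### A.2 Useful Lemmas

Let $\mathcal G$ be the event on which the following three statements hold.

**(G1)** For every $X=(s,z)$ and every calm interval $I$ starting at $s$,
$$\sum_{t\in I}\mathbf 1\{Z_t=z\}\Delta_t(x_t^X)\le C\sqrt{|I|}.$$

**(G2)** For every $X=(s,z)$, every label $z'$ and every interval $I\subset[s,T]$,
$$\Big|\sum_{t\in I}\mathbf 1\{Z_t=z'\}\Delta_t(x_t^X)-G_X(I)\Big|\le\sqrt{\ell|I|},$$
$$\Big|\sum_{t\in I}\Big(\mathbf 1\{Z_t=z\}Y_t(x_t^X)-\frac{f_t(x_t^X)}K\Big)\Big|\le\sqrt{\ell|I|}.$$

**(G3)** For all $\tau$, $j$ and $m$, let $A$ be the set of $k\le m$ such that $B^\tau_{j,k}$ is alarming. Then
$$\sum_{k\le m}\xi^\tau_{j,k}\le4\sqrt m+\ell,\qquad \sum_{k\in A}\xi^\tau_{j,k}\le2\sum_{k\in A}k^{-1/2}+\ell,\qquad \sum_{k\in A}k^{-1/2}\le2\sum_{k\in A}\xi^\tau_{j,k}+2\ell .$$

**Lemma 1.** $\mathbb P(\mathcal G)\ge1-\delta$.

*Proof.* For (G1), condition on the labels and apply Definition 1 with $F=\{t\ge s:Z_t=z\}$. The failure probability is at most $KTe^{-\ell}$.

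For (G2), note that $x_t^X$ is a function of the seeds and of $(Z_u,U_u)_{u<t}$. Each of the at most $2K^2T^3$ inequalities therefore fails with probability at most $2e^{-2\ell}$, by Lemma 7(ii).

For (G3), condition on everything except the coins. Apply Lemma 7(iii), together with $\sum_{k\le m}k^{-1/2}\le2\sqrt m$. The failure probability is at most $3KTe^{-\ell}$.

Since $e^{-\ell}\le\delta/(8KT^2)$, the total is at most $\delta/2+\delta/16$. ∎

From now on we work on $\mathcal G$, and the argument is deterministic. The event covers every $\tau$, so it applies to the random starting times of the epochs.

By (G1) and (G2), for $X=(s,z)$ and every calm interval $I$ starting at $s$,
$$G_X(I)\le\rho\sqrt{|I|}.\tag{3}$$
Moreover, $f_t(x_t^W)-f_t(x_t^X)=\Delta_t(x_t^X)-\Delta_t(x_t^W)$. By (G2), every prefix $I$ of a block $B$ therefore satisfies
$$\big|D_B(I)-G_X(I)+G_W(I)\big|\le2\sqrt{\ell|I|}\le\rho\sqrt{|B|}.\tag{4}$$

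**Lemma 2 (No false restart).** *An epoch that ends through step 6 is not calm.*

*Proof.* Suppose a calm epoch $[\tau,t]$ ends with the $4\ell$-th alarm of scale $j$. Let $k_1<\dots<k_m$ be the indices of all alarming blocks of scale $j$, audited or not, up to the block that raises this last alarm. Let $I_i$ be the prefix of block $k_i$ at which its score first exits, and let $t_i\le t$ be the last round of $I_i$.

Put $X=(\tau,\mathrm{inc})$. By (4) and $G_W\ge0$, we have $G_X(I_i)\ge\rho2^{j/2}$. The prefixes are disjoint, and $[\tau,t_i]$ is calm with length at most $(k_i+1)2^j\le2k_i2^j$. Hence (3) gives
$$i\,\rho2^{j/2}\le G_X([\tau,t_i])\le\rho\sqrt{2k_i2^j}.$$
Thus $k_i^{-1/2}\le\sqrt2/i$. By (G3), the number of alarms is at most $2\sqrt2(1+\log T)+\ell$. This is less than $4\ell$ because $1+\log T\le\ell$, a contradiction. ∎

Fix a partition $\mathcal P$ into calm intervals. For an epoch $E$, put
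$$\Phi(E)=\sum_{I\in\mathcal P}\sqrt{|I\cap E|}\ \ge\sqrt{|E|}.$$

**Lemma 3 (Regret of the incumbent).** *Every epoch $E$, with incumbent $X$, satisfies*
$$\sum_{t\in E}\Delta_t(x_t^X)\le(28K+57K^2\ell)\,\rho\,\Phi(E).$$

*Proof.* Let $n=|E|$. All blocks below belong to the grid of $E$.

*Step 1: alarming blocks.* Fix a scale $j$. The blocks of this scale contained in $E$ are those with index at most some $m$. Each of them that is alarming and audited raises an alarm during $E$, so there are at most $4\ell$ such blocks. By (G3), the alarming blocks of scale $j$ contained in $E$ satisfy $\sum k^{-1/2}\le10\ell$. Each has $k2^j\le n$, that is, $\sqrt{|B|}\le\sqrt n\,k^{-1/2}$. Summing over the scales gives
$$\sum_{B\subset E\text{ alarming}}\sqrt{|B|}\le10K\ell\sqrt n.\tag{5}$$

*Step 2: calm blocks that are not alarming.* Let $B\subset E$ be such a block, with challenger $W$. By (3) and (4), every prefix $I$ of $B$ has
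$$D_B(I)\ge-G_W(I)-\rho\sqrt{|B|}\ge-2\rho\sqrt{|B|}.$$
The score never exits downward. Since $B$ is not alarming, it never exits at all, and $D_B(B)<2\rho\sqrt{|B|}$. Using (3) and (4) again,
$$G_X(B)\le D_B(B)+G_W(B)+\rho\sqrt{|B|}\le4\rho\sqrt{|B|}.\tag{6}$$

*Step 3: covering the epoch.* For each $I\in\mathcal P$, partition $I\cap E$ into maximal blocks. There are at most two of each scale, so the square roots of their lengths sum to at most
$$\frac{2\sqrt{|I\cap E|}}{1-2^{-1/2}}\le7\sqrt{|I\cap E|}.$$
Now repeatedly replace every alarming block by its two halves. The process stops, because blocks of length one are not alarming. It yields a partition of $E$ into calm blocks that are not alarming.

Each final block is either an initial block or a half of an alarming block contained in $E$. By (5), the square roots of their lengths sum to at most $7\Phi(E)+10\sqrt2K\ell\sqrt n$. Apply (6) to each final block, multiply by $K$, and use $\sqrt n\le\Phi(E)$ and $40\sqrt2\le57$. ∎

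**Lemma 4 (Cost of the audits).** *Every epoch $E$, with incumbent $X$, satisfies*
$$\sum_{t\in E}\big(\Delta_t(a_t)-\Delta_t(x_t^X)\big)\le25K\ell\rho\sqrt{|E|}.$$

*Proof.* The left side is a sum over the audits of $E$. Consider an audit of a block $B$ of scale $j$, with challenger $W$, that is open on the prefix $I$. Before the last round of $I$, its score is at least $-2\rho\sqrt{|B|}$. Hence $D_B(I)\ge-2\rho\sqrt{|B|}-1$. By (G2) and (4), the contribution of this audit is
$$\begin{aligned}\sum_{t\in I}\mathbf 1\{Z_t=j\}\big(\Delta_t(x_t^W)-\Delta_t(x_t^X)\big)&\le G_W(I)-G_X(I)+\rho\sqrt{|B|}\\&\le-D_B(I)+2\rho\sqrt{|B|}\ \le\ 5\rho2^{j/2}.\end{aligned}$$
This holds whether or not $B$ is calm.

Let $n=|E|$. Audits of scale $j$ occur only if $2^j\le n$. By (G3), there are at most $4\sqrt{n/2^j}+\ell$ of them. Each scale thus contributes at most $5\rho(4+\ell)\sqrt n\le25\ell\rho\sqrt n$. ∎

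### A.3 Proof of Theorem 4

By Lemmas 3 and 4, and since $K\ge2$, the regret in an epoch $E$ is at most $84K^2\ell\rho\,\Phi(E)$.

Each $I\in\mathcal P$ meets at most two epochs. Otherwise it would contain an epoch that ends through step 6, and that epoch would be calm, contradicting Lemma 2. It follows that
$$\sum_E\Phi(E)\le\sqrt2\sum_{I\in\mathcal P}\sqrt{|I|}.$$
We conclude with $84\sqrt2\le120$. ∎

## B REGRET ANALYSIS FOR GLB

### B.1 Proof of Proposition 2

The confidence bound uses the classical square-root likelihood argument (see Zhang, 2006).

Fix $s$ and $F$. Let $I$ be the longest calm interval starting at $s$, with $\bar\theta$ as in (2). Enumerate $F\cap I$ as $t_1<t_2<\dots$, with actions $x_i$ and rewards $y_i$. Put $z_i=x_i^\top\theta^\star_{t_i}$ and $\epsilon_i=\|\theta^\star_{t_i}-\bar\theta\|_2$, so that $\sum_i\epsilon_i^2\le d$. Define
$$\mathcal L_n(\theta)=\sum_{i\le n}\big(b(x_i^\top\theta)-y_ix_i^\top\theta-b(z_i)+y_iz_i\big).$$
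The estimator $\hat\theta_n$ minimizes $\mathcal L_n$ over $\Theta$. The function $\mathcal L_n$ is $n$-Lipschitz, because $|\mu-y_i|\le1$.

**Confidence bound.** Let $\mathcal N\subset\Theta$ be a $1/T$-net of $\Theta$ with $|\mathcal N|\le(1+2ST)^d$. By Lemma 8 and Lemma 7(i), the following hold for all $n$ and all $\theta\in\mathcal N$, except with probability $(|\mathcal N|+1)e^{-\Lambda}\le e^{-\ell}$:
$$\frac{c_\mu}8\sum_{i\le n}(x_i^\top\theta-z_i)^2\le\frac12\mathcal L_n(\theta)+\Lambda,\qquad \mathcal L_n(\bar\theta)\le\frac14\sum_{i\le n}\epsilon_i^2+\Lambda .$$
Let $\theta'\in\mathcal N$ be within $1/T$ of $\hat\theta_n$. Then
$$\mathcal L_n(\theta')\le\mathcal L_n(\hat\theta_n)+1\le\mathcal L_n(\bar\theta)+1\le d/4+\Lambda+1\le2\Lambda .$$
Hence $\sum_{i\le n}(x_i^\top\theta'-z_i)^2\le16\Lambda/c_\mu$. By the triangle inequality in $\mathbb R^n$,
$$\|\hat\theta_n-\bar\theta\|_{V_n}\le2+\Big(\sum_{i\le n}\big(x_i^\top(\hat\theta_n-\bar\theta)\big)^2\Big)^{1/2}\le2+1+4\sqrt{\Lambda/c_\mu}+\sqrt d\le\beta .$$
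The last step uses $3+\sqrt d\le4\sqrt\Lambda$ and $c_\mu\le1/4$.

**Regret.** By this bound and (1), every $a\in\mathcal A_{t_i}$ satisfies $(a-x_i)^\top\bar\theta\le2\beta\|x_i\|_{V_{i-1}^{-1}}$. Replacing $\bar\theta$ by $\theta^\star_{t_i}$ adds at most $2\epsilon_i$. The function $\mu$ is increasing and $1/4$-Lipschitz, gaps are at most $1$, and $\beta\ge2$. Therefore
$$\Delta_{t_i}(x_i)\le\frac{\epsilon_i}2+\frac\beta2\min\big\{1,\|x_i\|_{V_{i-1}^{-1}}\big\}.$$
By Lemma 9, the squares of these minima sum to at most $2d\log(1+TS^2)\le4\Lambda$. The Cauchy–Schwarz inequality then gives, for all $n$,
$$\sum_{i\le n}\Delta_{t_i}(x_i)\le\Big(\frac{\sqrt d}2+\beta\sqrt\Lambda\Big)\sqrt n\le\frac{7\Lambda}{\sqrt{c_\mu}}\sqrt n .$$
Since $|F\cap[s,t]|\le t-s+1$, the result follows. ∎

### B.2 Proof of Theorem 1

We have $\rho-C=\Lambda/\sqrt{c_\mu}\ge2\sqrt\ell$. Theorem 4 and Proposition 2 give the first claim.

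For abrupt changes, take the partition into stationary phases. By the Cauchy–Schwarz inequality, $\sum_I\sqrt{|I|}\le\sqrt{(\Gamma_T+1)T}$.

For drift, build the partition from left to right, always taking the longest calm interval. Let $I=[s,t]$ be any interval but the last, and put $P_I=\sum_{u=s}^t\|\theta^\star_{u+1}-\theta^\star_u\|_2$. The interval $[s,t+1]$ is not calm. Testing (2) with $\bar\theta=\theta_s^\star$ gives $|I|P_I^2>d$. Over these intervals, we thus have $\sum_I|I|^{-1/2}\le P_T/\sqrt d$. By Hölder's inequality,
$$\sum_I\sqrt{|I|}\le\Big(\sum_I|I|\Big)^{2/3}\Big(\sum_I|I|^{-1/2}\Big)^{1/3}\le d^{-1/6}P_T^{1/3}T^{2/3}.$$
The last interval adds at most $\sqrt T$. Finally, $\Lambda=\tilde O(d)$. ∎

## C THE PRICE OF CURVATURE

Hiding a good action in the flat part of the link is an idea from stationary lower bounds (Dong et al., 2019; Rajaraman et al., 2024). Placing a change in a poorly explored window follows Garivier and Moulines (2011).

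### C.1 Construction

Put $L=\log\kappa$, $w=1/\kappa$, $p=d-1$ and $\mathcal V=\{\pm p^{-1/2}\}^p$. There is one *safe* action, and one *risky* action for each $x\in\mathcal V$. The parameters are indexed by $v\in\mathcal V\cup\{0\}$.

| Model | Safe action | Risky action $x$ | Parameter $\theta^v$ |
|---|---|---|---|
| (a) | $(1,0)$ | $(0,x)$ | $(L,\frac32Lv)$ |
| (b) | $0$ | $(1,x)/\sqrt2$ | $\sqrt2\,(-L,\frac32Lv)$ |

Assumption 1 holds in both models. Let $Q_u=P_u$ in model (a) and $Q_u=P_{u-L}$ in model (b). Under $\theta^v$, the safe action has reward law $Q_L$. The risky action $x$ has law $Q_u$ with $u=\frac32L\,x^\top v$.

The law $Q_u$ gives the points $0,\sqrt w,1$ weights proportional to $1,g,y$, where $y=we^u$. In model (b), $g=0$. In model (a), $g=e^{u\sqrt w}$, which lies in $[0.9,1.1]$ for $|u|\le2L$, since $L\ge12$. In both models,
$$\mathrm{Var}(Q_u)\le w(1+e^u).\tag{7}$$
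The mean of $Q_u$ is at most $0.01$ for $u\le1$. It lies in $[0.3,0.5]$ for $u=L$, and is at least $0.99$ for $u=3L/2$. Consequently:

- under $\theta^0$, every risky action has gap at least $0.29$;
- under $\theta^v$ with $v\ne0$, the safe action and all risky actions with $u\le1$ have gap at least $0.49$.

**Value of $c_\mu$.** In model (a), (7) at $u=0$ gives $c_\mu\le2w$. For $|u|\le2L$ we have $y\le1/w$. Writing the variance as a sum over pairs of points,
$$\mathrm{Var}(Q_u)\ge\frac{gw+y}{(1+g+y)^2}\ge\frac{0.9w+y}{(2.1+y)^2}\ge\frac w{11}.$$
The last step follows by treating $y\le1$ and $1\le y\le1/w$ separately. In model (b), $c_\mu=\dot\mu(3L)\in[w^3/4,w^3]$.

For fixed $x$ and uniform $v\in\mathcal V$, the variable $u$ is a Rademacher sum with variance $\sigma^2=9L^2/(4p)\le0.01$.

### C.2 Useful Lemmas

**Lemma 5 (Cost of monitoring).** *Let $\eta=5L^2/(\kappa p)$. For every $n\ge1$, there is a distribution over parameter sequences of length $n$, each with at most one change, under which every policy has expected regret at least $\min\{n,\sqrt{n/\eta}\}/240$.*

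*Proof.* Fix $x$ and let $v$ be uniform. Use (7), Lemma 8, and the bounds $\mathbb Eu^4\le3\sigma^4$ and $\mathbb Ee^{2u}\le e^{2\sigma^2}$. They give
$$\mathbb E_v\,\mathrm{KL}(Q_0\|Q_u)\le\frac w2\,\mathbb E\big[u^2(2+e^u)\big]\le\frac{w\sigma^2}2\big(2+\sqrt3\,e^{\sigma^2}\big)\le\eta.\tag{8}$$

Let $h=\lfloor\min\{n,\sqrt{n/\eta}\}\rfloor$, which is at least $1$ since $\eta\le1$. Form $m=\lfloor n/h\rfloor\ge n/(2h)$ consecutive windows of length $h$. Draw a window $i$ and a vector $v\in\mathcal V$ uniformly and independently. With probability $1/2$, the parameter is always $\theta^0$ (the null). Otherwise, it switches from $\theta^0$ to $\theta^v$ at the start of window $i$ (the alternative).

Let $N_i$ be the number of risky plays in window $i$. Let $\bar N$ be the expected number of risky plays over all windows under the null. If $\bar N\ge h/16$, the expected regret under the null is at least $0.29h/16$.

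Suppose instead that $\bar N<h/16$. Compare the joint laws of $i$, $v$ and the history up to the end of window $i$, under the null and under the alternative. Under the null, the history is independent of $(i,v)$. The chain rule and (8) bound the divergence from the null to the alternative by
$$\frac{\eta\bar N}m\le\frac{\eta h^2}{8n}\le\frac18 .$$
By Pinsker's inequality, the total variation distance is at most $1/4$. Under the alternative, the mean of $N_i/h$ is then at most $1/16+1/4<1/2$, and the expected regret is at least $0.49h/2$.

In both cases, the expected regret under the mixture is at least $h/120$. ∎

**Lemma 6 (Cost of learning).** *Let $n_0=\lfloor\kappa p^2/(400L^4)\rfloor$. If the parameter is $\theta^v$ with $v$ uniform in $\mathcal V$, every policy has expected regret at least $\min\{n,n_0\}/5$ over $n$ rounds.*

*Proof.* We may assume $n\le n_0$. Let $\mathcal E$ be the event that some risky action with $u>1$ is played. It suffices to show that $\mathbb P(\mathcal E)\le1/2$.

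Consider the modified model in which risky actions have reward law $Q_{\min\{u,1\}}$. For each $v$, the two models agree until an action with $u>1$ has been chosen. They therefore give $\mathcal E$ the same probability, and we work in the modified model.

Flipping one coordinate of $v$ changes $u$ by $3L/p$. By (7) and Lemma 8, the divergence between the two reward laws is at most
$$\frac w2(1+e)\Big(\frac{3L}p\Big)^2\le\frac{17wL^2}{p^2}.$$
Let $H$ be the history, and let $\mathrm I$ denote mutual information. The coordinates of $v$ are independent. By the chain rule and the convexity of the divergence,
$$\mathrm I(v;H)\le\sum_{i=1}^p\mathrm I(v_i;H\mid v_{-i})\le\frac{17nwL^2}p .$$

If $v$ and $H$ were independent with the same marginals, Hoeffding's inequality and a union bound would give $\mathcal E$ probability at most $q=n\exp(-2p/(9L^2))$. For $p\ge30L^3$ and $L\ge12$, we have $\log n\le L+2\log p\le p/(9L^2)$. Thus $\log(1/q)\ge p/(9L^2)$.

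The data-processing inequality gives $\mathrm I(v;H)\ge\mathbb P(\mathcal E)\log(1/q)-\log2$. Hence
$$\mathbb P(\mathcal E)\le\frac{153\,nwL^4}{p^2}+\frac{9L^2\log2}p\le\frac12 .\qquad∎$$

### C.3 Proof of Theorem 2

Take $k=\lceil\Gamma/2\rceil$ consecutive segments of length $n=\lfloor T/k\rfloor\ge T/(2k)$. Keep the last parameter on any remaining rounds. Draw the segments independently, either all as in Lemma 5 or all as in Lemma 6. There are at most $2k-1\le\Gamma$ changes.

Conditionally on the past, the learner follows a valid policy in each segment, so the lemmas apply segment by segment. The two constructions give expected regret at least
$$\frac1{240}\min\Big\{\frac T2,\sqrt{\frac{kT}{2\eta}}\Big\}\qquad\text{and}\qquad\frac15\min\Big\{\frac T2,\,kn_0\Big\},$$
respectively. The larger of the two is at least the announced bound, for a universal $c>0$. Some deterministic sequence has expected regret at least this average. ∎

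## D ADAPTIVE ACTION SETS

### D.1 Proof of Proposition 1

We combine exponential weights over parameter sequences with a log-determinant exploration rule, following Foster et al. (2020). Hu et al. (2026) use such a rule for drifting linear bandits.

**Estimation.** Let $\mathcal N$ be the net of Appendix B.1. Let $\Pi$ be the set of sequences in $\mathcal N^T$ with at most $\Gamma$ changes, so that $|\Pi|\le T^\Gamma|\mathcal N|^{\Gamma+1}$. Put $l_t(z)=b(z)-r_tz$ and $z_t=a_t^\top\theta_t^\star$. Define
$$w_t(\pi)\propto\exp\Big(-\frac12\sum_{u<t}l_u(a_u^\top\pi_u)\Big),\qquad\hat\theta_t=\mathbb E_{\pi\sim w_t}[\pi_t].$$
Some sequence in $\Pi$ is within $1/T$ of $(\theta_t^\star)$ at every round. By telescoping,
$$-\sum_{t=1}^T\log\mathbb E_{\pi\sim w_t}\,e^{-\frac12(l_t(a_t^\top\pi_t)-l_t(z_t))}\le\log|\Pi|+\frac12\le(\Gamma+1)\Lambda .$$

Let $x=c_\mu(a_t^\top\pi_t-z_t)^2/8$, which is at most $c_\mu S^2/2$. Condition on the past and on $a_t$. By Jensen's inequality and Lemma 8, the $t$-th term has conditional mean at least
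$$-\log\mathbb E_{w_t}e^{-x}\ge\mathbb E_{w_t}[1-e^{-x}]\ge\mathbb E_{w_t}\frac x{1+x}\ge\frac{(a_t^\top\hat\theta_t-z_t)^2}{8/c_\mu+4S^2}.$$
Therefore
$$\mathbb E\sum_{t=1}^T(a_t^\top\hat\theta_t-z_t)^2\le Q,\qquad\text{where } Q=(8/c_\mu+4S^2)(\Gamma+1)\Lambda .$$

**Exploration.** Rounds with $\mathcal A_t=\{0\}$ have no regret. In the other rounds, work in the span of $\mathcal A_t$ and write $H_p=\mathbb E_{a\sim p}[aa^\top]$. For a parameter $\gamma>0$, draw $a_t$ from a distribution $p$ on $\mathcal A_t$ that maximizes
$$\mathbb E_p[a^\top\hat\theta_t]+\gamma^{-1}\log\det H_p .$$
First-order optimality gives, for every $a'\in\mathcal A_t$,
$$a'^\top\hat\theta_t-\mathbb E_p[a^\top\hat\theta_t]\le\gamma^{-1}\big(d-\|a'\|^2_{H_p^{-1}}\big).$$
Put $e_t^2=\mathbb E_p[(a^\top(\theta_t^\star-\hat\theta_t))^2]$. By the Cauchy–Schwarz inequality,
$$a'^\top\theta_t^\star-\mathbb E_p[a^\top\theta_t^\star]\le\frac{d-\|a'\|^2_{H_p^{-1}}}\gamma+\big(\|a'\|_{H_p^{-1}}+1\big)e_t\le\frac{d+1}\gamma+\frac\gamma2e_t^2 .$$
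Take $a'$ optimal and use $\dot\mu\le1/4$. This gives $\mathbb ER_T\le\frac14(2dT/\gamma+\gamma Q/2)$. The choice $\gamma=2\sqrt{dT/Q}$ concludes the proof. ∎

### D.2 Proof of Theorem 3

Marinov and Zimmert (2021) and Qian and Wei (2026) prove related impossibility results with losses that react to the learner. Here the parameters are fixed in advance, and only the action sets react.

Let $B=\lceil32M\rceil\le33M$. If $B>T$, then $M\ge T/33$ and we are done. Otherwise, form $B$ periods of length $h=\lfloor T/B\rfloor$, so that $Bh\ge T/2$.

In each period, offer $\{0,1\}$ until action $1$ is played, and then offer $\{0\}$ until the period ends. After the last period, offer $\{0\}$ and keep the parameter constant. Let $N\le B$ be the total number of plays of action $1$. Action $0$ always has mean $1/2$.

Under the null, $\theta_t^\star=-\log3$ at every round, so action $1$ has mean $1/4$. The assumed guarantee gives $\mathbb E_0N\le4M$.

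Under the alternative, each period is independently *good* with probability $q=1/(8\sqrt M)$. The parameter is $\log3$ in good periods and $-\log3$ in the others.

Action $1$ is played at most once per period. Given the past, its reward under the alternative is therefore Bernoulli with mean $1/4+q/2$. The Bernoulli divergence satisfies $\mathrm{kl}(a,a')\le(a-a')^2/(a'(1-a'))$. By the chain rule, the divergence from the null to the alternative is at most
$$4M\cdot\frac{(q/2)^2}{3/16}=\frac1{12}.$$
By Pinsker's inequality, $\mathbb E_1[N/B]\le1/8+1/4<1/2$.

Whether action $1$ is played in a period is independent of whether that period is good. A good period in which it is not played costs $h/4$. Hence
$$\mathbb E_1R_T\ge\frac{hq}4\,\mathbb E_1[B-N]\ge\frac{qT}{16}=\frac T{128\sqrt M}.$$
On the other hand, $\mathbb E_1[\Gamma_T+1]\le2qB+1\le10\sqrt M$. The assumed guarantee and Jensen's inequality give $\mathbb E_1R_T\le\sqrt{10}\,M^{5/4}$. Thus $T\le405M^{7/4}$, which implies $M\ge T^{4/7}/33$. ∎

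## E USEFUL RESULTS

**Lemma 7 (Concentration).** *Let $x>0$.*

*(i) (Ville) A non-negative supermartingale that starts at $1$ ever reaches $e^x$ with probability at most $e^{-x}$.*

*(ii) (Azuma–Hoeffding) Let $X_1,\dots,X_n\in[0,1]$ be adapted, with conditional means $m_i$. Then $|\sum_i(X_i-m_i)|\le\sqrt{xn}$ with probability at least $1-2e^{-2x}$.*

*(iii) Let $\xi_i$ be independent Bernoulli variables with means $p_i$. Each of the following holds for all $m$ simultaneously with probability at least $1-e^{-x}$:*
$$\sum_{i\le m}\xi_i\le2\sum_{i\le m}p_i+x,\qquad\sum_{i\le m}p_i\le2\sum_{i\le m}\xi_i+2x .$$

*Proof.* Parts (i) and (ii) are classical. Part (iii) follows from (i), since $\mathbb Ee^{\xi_i}\le e^{2p_i}$ and $\mathbb Ee^{-\xi_i}\le e^{-p_i/2}$. ∎

**Lemma 8 (Likelihood ratios).** *Let $y\sim P_z$ and $l(z')=b(z')-yz'$. For $z,z'\in[-S,S]$,*
$$\mathbb E\,e^{-\frac12(l(z')-l(z))}\le e^{-c_\mu(z-z')^2/8},\qquad\mathbb E\,e^{l(z')-l(z)}\le e^{(z-z')^2/4}.$$
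*Moreover, $\mathrm{KL}(P_z\|P_{z'})\le\frac12(z-z')^2\max\dot\mu$, where the maximum is taken between $z$ and $z'$.*

*Proof.* The logarithms of the two expectations are
$$b\Big(\frac{z+z'}2\Big)-\frac{b(z)+b(z')}2\qquad\text{and}\qquad b(z')+b(2z-z')-2b(z).$$
The divergence equals $b(z')-b(z)-\dot b(z)(z'-z)$. Apply Taylor's formula, using $\ddot b\ge c_\mu$ on $[-S,S]$ and $\ddot b\le1/4$ on $\mathbb R$. ∎

**Lemma 9 (Elliptical potential; Abbasi-Yadkori et al., 2011, Lemma 11).** *Let $\|x_i\|_2\le1$, $\lambda>0$ and $V_n=\lambda I_d+\sum_{i\le n}x_ix_i^\top$. Then*
$$\sum_{i\le n}\min\big\{1,\|x_i\|^2_{V_{i-1}^{-1}}\big\}\le2d\log\Big(1+\frac n{\lambda d}\Big).$$
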